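# Cross-Learning Contextual Bandits with Unknown and Time-Varying Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder in repeated first-price auctions can reuse each outcome for other bids and for other private values. Cross-learning contextual bandits with graphical feedback model this reuse. Huang and Huang proved expected regret $\widetilde O(\sqrt{\alpha T})$ for i.i.d. contexts from an unknown distribution on a finite set, oblivious losses, and a fixed, known, strongly observable graph with independence number $\alpha$. They left time-varying, unknown, and weakly observable graphs open. We treat all three with one algorithm. Its guarantees hold with high probability, against adaptive adversaries, and on arbitrary context spaces. For adversarial graphs disclosed only after each round, the regret is $\widetilde O(\sqrt{\sum_t\alpha(G_t)})$. For a fixed or i.i.d. graph on $K$ arms that is never disclosed, it is $O(\sqrt{\alpha T\ln(K/\delta)\ln T})$, without the factor $\ln T$ if the graph is undirected. This also improves the bound in the original setting. The algorithm estimates no observation probabilities. It repeats each observed loss, with a discount, until a suitable return time.

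## 1 Introduction

One decision often tells the learner about many others. In a first-price auction that announces the winning bid, a bidder learns how every higher bid would have fared. The bidder can then compute the payoff of those bids under any private value (Han et al., 2024). The first inference is described by a feedback graph on the arms. The second is cross-learning between contexts (Balseiro et al., 2019).

In other applications the feedback graph is less predictable. A recommender may not know in advance which items a response will be informative about, and these relations may change over time. Contexts may be continuous, and competitors may react to the learner's past play.

The best existing guarantee for the combined model is due to Huang and Huang (2025a). They consider $K$ arms, $T$ rounds, oblivious losses, and i.i.d. contexts from an unknown distribution on $M$ points. The graph is fixed, known, and strongly observable, with independence number $\alpha$. With the logarithms written out, their analysis gives expected regret
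$$O\big(\sqrt{\alpha T\ln(MKT)}\,\ln(KT)\big).\tag{1}$$
Their method freezes the probability of observing each arm during an epoch and estimates it beforehand. This uses a graph that is known and does not change. They ask whether the result extends to weakly observable, unknown, or time-varying graphs.

We show that it does, with a stronger guarantee.

**Theorem 1 (Informal).** *Let contexts be i.i.d. from an unknown distribution on any space, let an adaptive adversary choose the losses, and let the graphs be strongly observable. With probability $1-\delta$, our algorithm has regret*

- *(a) $O\big(\sqrt{\sum_t\alpha(G_t)}\,\ln^{3/2}(KT/\delta)\big)$ if the adversary also chooses the graphs $G_t$ and discloses each after its round;*
- *(b) $O\big(\sqrt{\alpha T\ln(K/\delta)\ln T}\big)$ if the graphs are fixed or i.i.d., have mean independence number $\alpha$, and are never disclosed.*

*The algorithm is not given any independence number.*

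Part (b) contains the setting of (1). There our expected regret is $O(\sqrt{\alpha T\ln K\ln T})$, which removes $M$ and gains a factor of at least $\sqrt{\ln(MKT)}$. For undirected graphs it is $O(\sqrt{\alpha T\ln K})$. When $\alpha\le K^{0.99}$ and $T$ is large, this matches up to a constant the lower bound of Chen et al. (2024) for $\alpha$ disjoint cliques of equal size, which holds with one context and a known graph.

The two parts cannot be merged. If the graphs are both adversarial and undisclosed, the regret can be $\Omega(\sqrt{KT})$ with one context and bounded independence numbers (Cohen et al., 2016).

**Contributions.** First, we obtain the independence-number rate for time-varying and for unknown graphs under an unknown context distribution. Second, our bounds hold with high probability against adaptive adversaries and do not depend on the context space. Third, for weakly observable graphs with a known weakly dominating set of size $d$, we pay only an additional $\widetilde O(d^{1/3}T^{2/3})$. All three rest on one identity for return times under a slowly changing policy.

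### 1.1 Technical Overview

**Return times.** An event of probability $w$ recurs after $1/w$ rounds on average. We therefore feed an observed loss to exponential weights in every round until the event that revealed it recurs. This imitates importance weighting without knowledge of $w$. It also keeps each round's input bounded, so all action probabilities change by a small factor per round, in every context at once.

**A changing policy.** A stored loss changes the policy, and hence its own return time. We discount stored losses somewhat faster than the policy can move. A telescoping identity then shows that the discount absorbs this dependence and the variance of the return times.

**Arms without self-loops.** Most arms need an optimistic estimate, but a heavily played arm without a self-loop needs a pessimistic one. We let the estimate of each arm decay toward its current probability $p$. The harmful part of the bias is then proportional to $p(1-p)$, which handles both kinds of arm without identifying them.

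**Changing graphs.** A loss observed in round $t$ is kept until the learner next plays an in-neighbor of that arm in the *old* graph $G_t$. Several losses of one arm can then be active together. We prove that their total weight is logarithmic even when the graphs are chosen adaptively.

### 1.2 Related Work

**Bandits with feedback graphs.** The model is due to Mannor and Shamir (2011), and Alon et al. (2015) classified its rates. Without contexts, Luo et al. (2023) obtained $\widetilde O(\sqrt{\sum_t\alpha(G_t)}+\max_t\alpha(G_t))$ with high probability for time-varying graphs. Theorem 1(a) has no additive term. Esposito et al. (2022) treat undisclosed random graphs with independent edges, without contexts, in expectation, and for $T\gtrsim K^3$.

Our discount plays the role of implicit exploration (Kocák et al., 2014; Neu, 2015). Decay toward $p$ is a smooth version of the shifted estimators of Zimmert and Lattimore (2019) and Eldowa et al. (2023), and of the pessimistic correction of Luo et al. (2023). Doubling on an observed graph quantity appears in Alon et al. (2017).

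**Cross-learning and waiting times.** For bandit feedback and an unknown context distribution, Schneider and Zimmert (2023) proved expected regret $\widetilde O(\sqrt{KT})$, using the slow movement of exponential weights. Huang and Huang (2025b) gave a high-probability version for oblivious losses.

Waiting times as inverse probabilities go back to Kac (1947). They entered online learning through geometric resampling (Neu and Bartók, 2013) and were used for Erdős–Rényi graphs by Kocák et al. (2016). The closest estimator is Counting Asleep Times (Neu and Valko, 2014), which repeats an arm's last loss until the arm is available again. There the availability probability is constant and unaffected by the learner. Here the observation probability depends on the policy being trained and on an adversarial graph.

**Combining cross-learning and graph feedback.** Han et al. (2024) introduced the combined model and showed that adversarial contexts rule out the rate $\sqrt{\alpha T}$. Wen et al. (2024) asked about stochastic contexts, and Huang and Huang (2025a) answered with (1). Like them, we run one learner per context and average over contexts before applying a graph inequality.

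## 2 Problem Setup and Preliminaries

There are $K\ge2$ arms and an unknown distribution $\nu$ on a measurable context space. Round $t$ has a directed graph $G_t$ on $[K]$, in which $N_t(a)$ is the in-neighborhood of $a$.

An arm is *strongly observable* if it has a self-loop or every other arm points to it. A graph is strongly observable if all its arms are. The independence number $\alpha(G)$ is the largest size of a set with no edge between distinct members.

Let $\mathcal F_t$ be generated by the adversary's random seed and the contexts, arms, and graphs of rounds $1,\dots,t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. Round $t$ proceeds as follows.

1. The adversary chooses losses $\ell_{t,c}(a)\in[0,1]$ as a measurable function of its seed, the past, and $c$.
2. A context $c_t\sim\nu$ is drawn independently of $\mathcal F_{t-1}$ and shown to the learner.
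3. The learner plays $A_t$ and suffers $\ell_{t,c_t}(A_t)$. It observes the function $c\mapsto\ell_{t,c}(a)$ for each $a$ with $A_t\in N_t(a)$.

We consider two graph models.

- **Revealed graphs.** The adversary chooses $G_t$ together with $\ell_t$. The learner sees $G_t$ after playing.
- **Hidden graphs.** Each $G_t$ is drawn from one unknown distribution, independently of $(\mathcal F_{t-1},c_t,A_t)$. The learner sees only the feedback in step 3. Edges may be correlated, and a fixed graph is a special case.

We measure regret by
$$R_T=\sum_{t=1}^T\ell_{t,c_t}(A_t)-\int\min_{b\in[K]}\sum_{t=1}^T\ell_{t,c}(b)\,d\nu(c).$$
This compares the learner with the $\nu$-averaged loss of all policies simultaneously. For a fixed measurable policy $\pi$, the expected regret studied by Huang and Huang (2025a) satisfies
$$\mathbb E\sum_t\big(\ell_{t,c_t}(A_t)-\ell_{t,c_t}(\pi(c_t))\big)\le\mathbb E R_T.$$
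By Azuma–Hoeffding, the realized sum on the left is at most $R_T+\sqrt{T\ln(1/\delta)/2}$ with probability $1-\delta$.

## 3 Algorithm

For each context $c$ we maintain an exponential-weights distribution $p_{s,c}$. We first motivate the losses fed to it.

### 3.1 Warm-up: a fixed graph

Suppose that, before round $s$, arm $a$ was last observed in round $t$. We feed the value
$$p_{s,c}(a)+e^{-\gamma(s-t)}\big(\ell_{t,c}(a)-p_{t,c}(a)\big).$$
If $a$ were observed independently with a constant probability $w$, the expected total weight given to round $t$ would be
$$w\sum_{i\ge1}e^{-\gamma i}(1-w)^{i-1}=\frac{w}{w+e^\gamma-1}.$$
This is the mean weight under implicit exploration, obtained without using $w$.

### 3.2 From fixed to time-varying graphs

If graphs change adversarially, the time to the next observation says nothing about the observation probability in round $t$. We instead wait for a return to the set $N_t(a)$. For $s\ge t$, define
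$$O_{t,s}(a)=\begin{cases}\mathbf 1\{A_s\in N_t(a)\}&\text{for revealed graphs},\\ \mathbf 1\{A_s\in N_s(a)\}&\text{for hidden graphs}.\end{cases}$$
In both models the learner knows this indicator at the end of round $s$.

### 3.3 Algorithm statement

The algorithm runs in phases, and rounds are counted from the start of the current phase. For $t<s$, define the weight of round $t$ and the total weight of arm $a$ by
$$k_{t,s}(a)=e^{-\gamma(s-t)}\,O_{t,t}(a)\prod_{t<i<s}\big(1-O_{t,i}(a)\big),\qquad Z_s(a)=\sum_{t<s}k_{t,s}(a).$$
Both are $\mathcal F_{s-1}$-measurable. The surrogate loss is
$$y_{s,c}(a)=p_{s,c}(a)+\sum_{t<s}k_{t,s}(a)\big(\ell_{t,c}(a)-p_{t,c}(a)\big).\tag{2}$$
It involves only observed losses. Put $\sigma_{s,c}(a)=p_{s,c}(a)(1-p_{s,c}(a))$.

> **Algorithm 1: Exponential weights with return times**
>
> **Input:** $\delta\in(0,1)$, an exploration rate $\rho\in[0,1/2]$, and a distribution $\mu$ on $[K]$.
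>
> For hidden graphs, set $\iota=\ln(4K/\delta)$ and $B=1$. For revealed graphs, set $\iota=\ln(4KT/\delta)$ and $B=80\iota$.
>
> **For** phases $j=0,1,\dots$: set $\gamma=2^{-j-2}$ and $\eta=\gamma/(32B)$. Discard stored feedback, let every $p_{1,c}$ be uniform, and set $S_0=0$. **For** $s=1,2,\dots$:
>
> 1. Observe $c_s$, play $A_s\sim(1-\rho)p_{s,c_s}+\rho\mu$, and store the feedback.
> 2. If $\max_aZ_s(a)\le B$, set $p_{s+1,c}(a)\propto p_{s,c}(a)e^{-\eta y_{s,c}(a)}$ for all $c$. Otherwise an *overflow* occurs, and $p_{s+1,c}=p_{s,c}$.
> 3. Update the *monitor*: $S_s=S_{s-1}+\eta B^2+\sum_a\sigma_{s,c_s}(a)(1-Z_s(a))$.
> 4. If $S_s>4\iota/\eta$, start the next phase.

No table over contexts is needed. The vector $p_{s,c_s}$ can be recomputed from the stored feedback with $O(Ks^2)$ operations and loss evaluations. For hidden graphs and $\rho=0$, the only inputs are $K$ and $\delta$.

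## 4 Analysis

Throughout, $C$ denotes an absolute constant.

**Theorem 1 (Formal).** *Suppose all graphs are strongly observable, and run Algorithm 1 with $\rho=0$.*

*(a) For revealed graphs, with probability at least $1-\delta$,*
$$R_T\le C\Big(\sum_{t=1}^T\alpha(G_t)\Big)^{1/2}\ln^{3/2}(KT/\delta).$$

*(b) For hidden graphs, let $\alpha=\mathbb E\,\alpha(G_1)$. With probability at least $1-\delta$,*
$$R_T\le C\sqrt{\alpha T\ln(K/\delta)\ln(eT)}.$$
*The choice $\delta=1/2$ gives $\mathbb ER_T\le C\sqrt{\alpha T\ln K\ln(eT)}$. If the graphs are undirected, both bounds in (b) hold without the factor $\ln(eT)$.*

We deduce this from a bound that needs no observability assumption. Let $P_t(b,a)=\Pr(b\in N_t(a)\mid\mathcal F_{t-1})$. This is the adjacency matrix of $G_t$ for revealed graphs, and a fixed matrix for hidden graphs. Define
$$\Lambda_t=\max_{p\in\Delta([K])}\sum_a\frac{p(a)(1-p(a))}{\sum_b\big((1-\rho)p(b)+\rho\mu(b)\big)P_t(b,a)+1/T},\qquad W=B\sum_{t=1}^T(\Lambda_t+B).$$

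**Theorem 2.** *In both models, $R_T\le\rho T+C\sqrt{\iota W}$ with probability at least $1-\delta$. For hidden graphs, the same bound holds for $\mathbb ER_T$.*

**Corollary 3 (Weakly observable graphs).** *Let $\mathcal D$ be a known set of $d\ge1$ arms. Suppose that, in every $G_t$, each arm that is not strongly observable has an in-neighbor in $\mathcal D$. Take $\mu$ uniform on $\mathcal D$ and $\rho=\min\{1/2,(dB\iota/T)^{1/3}\}$. Then the bounds of Theorem 1 hold with the additional term $C(dB\iota)^{1/3}T^{2/3}$.*

For a fixed graph, the additional term is $O((d\ln(K/\delta))^{1/3}T^{2/3})$. With a smallest $\mathcal D$ and large $T$, this matches the noncontextual lower bound of Alon et al. (2015) up to logarithms.

**Regret decomposition.** Let $e_b$ be the unit vector of arm $b$. The regret over the first $n$ rounds of a phase is
$$R_n=\mathbf{Noise}+\int\max_b\big(\mathbf{Hedge}_{c,b}+\mathbf{Bias}_{c,b}\big)\,d\nu(c),\tag{3}$$
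where
$$\begin{aligned}
\mathbf{Noise}&=\sum_{s\le n}\Big(\ell_{s,c_s}(A_s)-\int\langle p_{s,c},\ell_{s,c}\rangle\,d\nu(c)\Big),\\
\mathbf{Hedge}_{c,b}&=\sum_{s\le n}\langle p_{s,c}-e_b,\,y_{s,c}\rangle,\\
\mathbf{Bias}_{c,b}&=\sum_{s\le n}\langle p_{s,c}-e_b,\,\ell_{s,c}-y_{s,c}\rangle.
\end{aligned}$$

**What each term controls.** The first term is the cost of exploration plus a martingale with bounded increments. The second is a full-information regret on bounded losses, since overflow is unlikely (Lemma 6). The third is the error from using old losses. Lemma 7 bounds such errors from both sides. It also shows that the monitor tracks the bias bound, which lets the algorithm tune itself (Lemma 8). We integrate exponential supermartingales against $\nu$, so no union bound over contexts occurs. The appendices contain the complete proofs.

## 5 Conclusion

Return times give the independence-number rate for cross-learning with time-varying or unknown graphs, and explicit exploration extends the method to weakly observable graphs. The bounds hold with high probability against adaptive adversaries on any context space. We have not optimized constants, and we do not show that the logarithmic factors for directed or time-varying graphs are necessary. Small-loss bounds, studied without contexts by Zhang et al. (2026), are a natural next question.

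## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren (2015). Online learning with feedback graphs: Beyond bandits. *COLT*.
- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider (2019). Contextual bandits with cross-learning. *NeurIPS*.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- H. Chen, Y. He, C. Zhang (2024). On interpolating experts and multi-armed bandits. *ICML*.
- A. Cohen, T. Hazan, T. Koren (2016). Online learning with feedback graphs without the graphs. *ICML*.
- K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi (2023). On the minimax regret for online learning with feedback graphs. *NeurIPS*.
- E. Esposito, F. Fusco, D. van der Hoeven, N. Cesa-Bianchi (2022). Learning on the edge: Online learning with stochastic feedback graphs. *NeurIPS*.
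- Y. Han, Z. Zhou, T. Weissman (2024). Optimal no-regret learning in repeated first-price auctions. *Operations Research*.
- R. Huang, Z. Huang (2025a). Nearly tight bounds for cross-learning contextual bandits with graphical feedback. arXiv:2502.04678.
- R. Huang, Z. Huang (2025b). High probability bound for cross-learning contextual bandits with unknown context distributions. arXiv:2410.04080.
- M. Kac (1947). On the notion of recurrence in discrete stochastic processes. *Bull. AMS*.
- T. Kocák, G. Neu, M. Valko (2016). Online learning with Erdős–Rényi side-observation graphs. *UAI*.
- T. Kocák, G. Neu, M. Valko, R. Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- H. Luo, H. Tong, M. Zhang, Y. Zhang (2023). Improved high-probability regret for adversarial bandits with time-varying feedback graphs. *ALT*.
- S. Mannor, O. Shamir (2011). From bandits to experts: On the value of side-observations. *NeurIPS*.
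- G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- G. Neu, G. Bartók (2013). An efficient algorithm for learning with semi-bandit feedback. *ALT*.
- G. Neu, M. Valko (2014). Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*.
- J. Schneider, J. Zimmert (2023). Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*.
- Y. Wen, Y. Han, Z. Zhou (2024). Stochastic contextual bandits with graph feedback: From independence number to MAS number. *NeurIPS*.
- M. Zhang, Y. Zhang, H. Luo, P. Mineiro (2026). Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861.
- J. Zimmert, T. Lattimore (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## A Filtrations and Conventions

Appendices A and C–E concern one phase. We condition on the history at its start, number its rounds from 1, and let it run to the horizon with step 4 disabled. The actual phase is an initial segment of this run.

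Let $\tau$ be the first overflow round, or one more than the length of the run if there is none. The event $\{s<\tau\}$ belongs to $\mathcal F_{s-1}$.

Call $X$ a *deviation process* if $X_n\le\ln\Phi_n$ for all $n<\tau$, where $\Phi$ is a positive supermartingale with $\Phi_0=1$. All our supermartingales are held constant from round $\tau$ on. We use four standard facts.

- **(D1)** $\Pr(\sup_{n<\tau}X_n>x)\le e^{-x}$, by Ville's inequality.
- **(D2)** A convex combination or $\nu$-average of deviation processes is a deviation process. Indeed, $\int X_n^c\,d\nu\le\ln\int\Phi_n^c\,d\nu$ by Jensen's inequality, and the mixture is a supermartingale by Fubini's theorem. The families used below are explicit and jointly measurable.
- **(D3)** If $X^1,\dots,X^K$ are deviation processes, so is $\max_bX^b-\ln K$. Use the supermartingale $K^{-1}\sum_b\Phi^b$.
- **(D4)** Suppose the adapted variables $F_s$ lie in a fixed interval of length $B$ for $s<\tau$. By Hoeffding's lemma, for each sign there is a deviation process $X$ with
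$$\pm\sum_{s\le n}(F_s-\mathbb E_{s-1}F_s)\le\frac{\eta B^2n}8+\frac{X_n}\eta\qquad(n<\tau).$$

The letter $X$ may denote a different deviation process at each occurrence. By (D2), a sum of such processes with positive coefficients totaling $\lambda$ can be written as $\lambda X$.

## B Graph Structure

The next lemma is a form of the graph inequalities of Mannor and Shamir (2011) and Alon et al. (2015). We include a proof.

**Lemma 4.** *Let $G$ have in-neighborhoods $N(a)$ and independence number $\alpha$. For every distribution $p$ on $[K]$,*
$$\sum_{a\ \mathrm{strongly\ observable}}\frac{p(a)(1-p(a))}{p(N(a))+1/T}\le2+2\alpha\ln(1+T).$$
*If $G$ is undirected, the sum is at most $1+\alpha$.*

*Proof.* By continuity, assume $p>0$. A strongly observable arm without a self-loop has $p(N(a))=1-p(a)$, so these arms contribute at most 1 in total.

Let $\mathcal L$ be the set of arms with self-loops, and let $V\subseteq\mathcal L$. For $a\in V$, let $N_V[a]$ consist of $a$ and its neighbors in $V$, in either direction. Give each $a\in V$ an independent exponential variable of rate $p(a)$. The arms $a$ whose variable is smallest in $N_V[a]$ form an independent set. Taking expectations gives
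$$\sum_{a\in V}\frac{p(a)}{p(N_V[a])}\le\alpha.$$
With $V=\mathcal L$ this proves the undirected case.

In general, take $V=V_x=\{a\in\mathcal L:p(N(a))\le x\}$. Cauchy–Schwarz and counting each edge in both directions give
$$p(V)^2\le\alpha\sum_{a\in V}p(a)p(N_V[a])\le2\alpha\sum_{a\in V}p(a)p(N(a))\le2\alpha x\,p(V).$$
Thus $p(V_x)\le\min\{1,2\alpha x\}$. Splitting the following integral at $x=1$ yields
$$\sum_{a\in\mathcal L}\frac{p(a)}{p(N(a))+1/T}=\int_0^\infty\frac{p(V_x)}{(x+1/T)^2}\,dx\le2\alpha\ln(1+T)+1.\qquad\square$$

## C Stability and Overflow

Let $\bar p_s=\int p_{s,c}\,d\nu(c)$. The law of $A_s$ given $\mathcal F_{s-1}$ is $m_s=(1-\rho)\bar p_s+\rho\mu$. In both graph models, for $s\ge t$,
$$\mathbb E_{s-1}O_{t,s}(a)=w_{t,s}(a):=\sum_bm_s(b)P_t(b,a).$$
Call a nonnegative sequence $(x_s)$ *stable* if $e^{-\gamma/4}x_s\le x_{s+1}\le e^{\gamma/4}x_s$ for all $s$.

**Lemma 5.** *On every sample path, $p_{s,c}(a)$, $1-p_{s,c}(a)$, $\sigma_{s,c}(a)$, $m_s(a)$ and $w_{t,s}(a)$ are stable in $s$.*

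*Proof.* In an overflow round $p_{s,c}$ does not change. Otherwise $y_{s,c}(a)\in[-B,B+1]$, an interval of length at most $3B$. The update then changes $\ln p_{s,c}(a)$ by at most $3B\eta\le\gamma/4$.

Constants are stable, and nonnegative linear combinations and integrals preserve stability. This covers $1-p_{s,c}(a)=\sum_{b\ne a}p_{s,c}(b)$, as well as $m_s$ and $w_{t,s}$. Finally, $p_{s,c}(a)$ and $1-p_{s,c}(a)$ move in opposite directions, so their product is stable. $\square$

**Lemma 6.** *For hidden graphs, overflow never occurs. For revealed graphs, a phase overflows with probability at most $KTe^{-15\iota}$.*

*Proof.* For hidden graphs, only the latest observation of $a$ has nonzero weight, so $Z_s(a)\le1$.

For revealed graphs, put $\kappa=\lceil15\iota\rceil\le16\iota$ and $L=1/\gamma$, which is an integer. Fix an arm $a$ and a round $n$. Let $I$ be the set of rounds in $(n-L,n]$. Call $t\in I$ a *survivor* if $A_t\in N_t(a)$ and $A_i\notin N_t(a)$ for all $t<i\le n$. We claim that
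$$\Pr(I\text{ contains at least }3\kappa\text{ survivors})\le e^{-\kappa}.\tag{4}$$

Let $\lambda=m_{\min I}$. By Lemma 5, $\frac34\lambda\le m_i\le\frac43\lambda$ for all $i\in I$. Fix a set $J\subseteq I$ of $\kappa$ rounds, each at most $n-2\kappa$. For $t\in J$, define the predictable, pairwise disjoint sets
$$H_t=N_t(a)\setminus\bigcup_{t'\in J,\ t'<t}N_{t'}(a).$$
If all members of $J$ are survivors, then the following event $E_i$ occurs for every $i\in I$:
$$E_i=\{A_i\in H_i\}\quad(i\in J),\qquad E_i=\Big\{A_i\notin\bigcup_{t\in J,\ t<i}H_t\Big\}\quad(i\notin J).$$

Let $q_i=\Pr(E_i\mid\mathcal F_{i-1})$. For $i\in J$ we have $q_i\le\frac43\lambda(H_i)$. For $i\notin J$ we have $q_i\le\exp\big(-\frac34\sum_{t\in J,\,t<i}\lambda(H_t)\big)$.

For $t\in J$, the number $f_t$ of rounds in $(t,n]\setminus J$ is at least $n-t-\kappa\ge(n-t)/2$. Since $xe^{-x}\le1/e$, on every sample path
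$$\prod_{i\in I}q_i\le\prod_{t\in J}\frac43\lambda(H_t)\,e^{-\frac34f_t\lambda(H_t)}\le\prod_{t\in J}\frac{16}{9e\,f_t}\le\prod_{t\in J}\frac2{n-t}.$$
The variable $\prod_{i\in I}\mathbf 1_{E_i}/q_i$, with $0/0=0$, has expectation at most 1. Hence $\Pr(\bigcap_iE_i)\le\prod_{t\in J}2/(n-t)$.

Among any $3\kappa$ survivors, at least $\kappa$ are at most $n-2\kappa$. Summing over $J$ bounds the probability in (4) by
$$\frac1{\kappa!}\Big(\sum_{i=2}^T\frac2i\Big)^\kappa\le\Big(\frac{2e\ln T}\kappa\Big)^\kappa\le e^{-\kappa},$$
because $\kappa\ge2e^2\ln T$. This proves (4).

With probability at least $1-KTe^{-\kappa}$, every pair $(a,n)$ therefore has fewer than $3\kappa$ survivors. Split the rounds before $s$ into the windows ending at $s-1-iL$, for $i\ge0$. In window $i$, only survivors have nonzero weight $k_{t,s}(a)$, and each weight is at most $e^{-i}$. Thus $Z_s(a)\le3\kappa/(1-e^{-1})\le5\kappa\le B$. $\square$

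## D The Return-Time Identity

**Lemma 7.** *Let $x_s(a)>0$ and $v_s(a)\in[0,1]$ be predictable. Suppose each sequence $x_s(a)$ is stable and $\sum_ax_s(a)\le2$. Define*
$$\Delta_n(x,v)=\sum_{s\le n}\sum_ax_s(a)\Big(v_s(a)-\sum_{t<s}k_{t,s}(a)v_t(a)\Big),\qquad Q_n(x,v)=\sum_{t\le n}\sum_a\frac{\gamma\,x_t(a)v_t(a)}{w_{t,t}(a)+\gamma}.$$
*There are deviation processes $X,X'$ such that, for all $n<\tau$,*
$$\frac18Q_n(x,v)-\frac{X_n}\eta\ \le\ \Delta_n(x,v)\ \le\ 4Q_n(x,v)+\frac{1+X'_n}\eta.$$

*Proof.* Fix $\theta\in\{\gamma/4,\,3\gamma\}$.

**One stored loss.** Fix a pair $(t,a)$ and suppress it in the notation. For $s\ge t$, write $O_s=O_{t,s}(a)$, $w_s=w_{t,s}(a)$ and $u_s=w_s+\theta$. Set
$$\begin{aligned}
h_t&=x_t(a)v_t(a),& z_t&=O_th_t,\\
h_s&=x_s(a)k_{t,s}(a)v_t(a),& z_s&=(1-O_s)h_s\qquad(s>t).
\end{aligned}$$
Both $h_s$ and $u_s$ are predictable. For $s>t$, the definition of $k_{t,s}$ gives $h_s=e^{-\gamma}z_{s-1}\,x_s(a)/x_{s-1}(a)$. Therefore
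$$\frac{z_{s-1}}{u_{s-1}}=(1+\xi_s)\frac{h_s}{u_s},\qquad\text{where}\quad1+\xi_s=e^\gamma\,\frac{x_{s-1}(a)}{x_s(a)}\,\frac{u_s}{u_{s-1}}.\tag{5}$$
By stability, $1+\xi_s\in[e^{\gamma/2},e^{3\gamma/2}]$. Since $\gamma\le1/4$,
$$\gamma/2\le\xi_s\le2\gamma.\tag{6}$$

Define the martingale differences
$$\zeta_s=\frac{z_s-\mathbb E_{s-1}z_s}{u_s}=\pm\frac{(O_s-w_s)h_s}{u_s}.$$
Here $\mathbb E_{t-1}z_t=w_th_t$, and $\mathbb E_{s-1}z_s=(1-w_s)h_s$ for $s>t$. By (5),
$$\sum_{s=t}^n\zeta_s=\frac{z_n}{u_n}-\frac{w_th_t}{u_t}+\sum_{s=t+1}^n(\xi_s+w_s)\frac{h_s}{u_s}.$$
Substituting $w_s=u_s-\theta$ gives the identity
$$h_t-\sum_{s=t+1}^nh_s=\theta\frac{h_t}{u_t}+\sum_{s=t+1}^n(\xi_s-\theta)\frac{h_s}{u_s}+\frac{z_n}{u_n}-\sum_{s=t}^n\zeta_s.\tag{7}$$
Its left side, summed over all $a$ and $t\le n$, equals $\Delta_n(x,v)$.

**The martingale term.** Restore the pair $(t,a)$ as a superscript, and put
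$$D_s=\sum_a\sum_{t\le s}\zeta_s^{t,a},\qquad U_n=\sum_a\sum_{t\le n}\frac{h_t^{t,a}}{u_t^{t,a}},\qquad V_n=\sum_a\sum_{t<s\le n}\frac{h_s^{t,a}}{u_s^{t,a}}.$$
For $s<\tau$,
$$\sum_a\sum_{t\le s}h_s^{t,a}\le\sum_ax_s(a)(1+Z_s(a))\le4B.\tag{8}$$
Hence $|\eta D_s|\le4B\eta/\theta\le1/2$. Cauchy–Schwarz, (8), and $\mathbb E_{s-1}(O_s-w_s)^2\le u_s$ give
$$\mathbb E_{s-1}D_s^2\le4B\sum_a\sum_{t\le s}\frac{h_s^{t,a}}{u_s^{t,a}}.$$
This step allows any dependence among the indicators.

Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\pm\eta\sum_{s\le n}D_s-4B\eta^2(U_n+V_n)\big)$ is a supermartingale for each sign. As $4B\eta=\gamma/8$,
$$\pm\sum_{s\le n}D_s\le\frac\gamma8(U_n+V_n)+\frac{X_n}\eta.\tag{9}$$

**Lower bound.** Take $\theta=\gamma/4$. Then $\xi_s-\theta\ge\gamma/4$ by (6), and $\gamma U_n\ge Q_n$. Summing (7) and applying (9),
$$\Delta_n\ge\Big(\frac\gamma4-\frac\gamma8\Big)(U_n+V_n)-\frac{X_n}\eta\ge\frac{Q_n}8-\frac{X_n}\eta.$$

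**Upper bound.** Take $\theta=3\gamma$. Then $\xi_s-\theta\le-\gamma$ by (6), and $\gamma U_n\le Q_n$. By (8), the terms $z_n/u_n$ sum to at most $4B/(3\gamma)\le1/\eta$. Thus
$$\Delta_n\le3\gamma U_n-\gamma V_n+\frac\gamma8(U_n+V_n)+\frac{1+X'_n}\eta\le4Q_n+\frac{1+X'_n}\eta.\qquad\square$$

## E Regret and Monitor within a Phase

**Lemma 8.** *There are deviation processes $X,Y$ such that, for all $n<\tau$,*
$$R_n\le\rho n+32S_n+\frac{1+3\ln K+67X_n}\eta,\tag{10}$$
*and, if $\gamma\ge1/T$,*
$$S_n\le128\,\eta B\sum_{t\le n}(\Lambda_t+B)+\frac{1+2Y_n}\eta.\tag{11}$$

*Proof.* Write $Q_n^c=Q_n(\sigma_{\cdot,c},1)$ and $\bar Q_n=\int Q_n^c\,d\nu(c)$. We bound the terms of (3), and then the monitor.

**Noise.** Each summand has conditional mean at most $\rho$. By (D4), applied to the incurred losses,
$$\mathbf{Noise}\le\rho n+\frac{\eta B^2n}8+\frac{X_n}\eta.$$

**Hedge.** On any $n$ loss vectors with entries in an interval of length $r$, exponential weights has regret at most $\ln K/\eta+\eta r^2n/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). With $r=3B$,
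$$\mathbf{Hedge}_{c,b}\le\frac{\ln K}\eta+\frac98\eta B^2n.$$

**Bias.** Fix $c$ and $b$, and let $x_s(a)=|p_{s,c}(a)-e_b(a)|$. These weights are positive, stable by Lemma 5, and sum to at most 2. Define
$$g_s(a)=\begin{cases}\ell_{s,c}(a)-p_{s,c}(a),&a\ne b,\\ p_{s,c}(b)-\ell_{s,c}(b),&a=b,\end{cases}$$
and let $g^+,g^-\in[0,1]$ be its positive and negative parts. By (2),
$$\mathbf{Bias}_{c,b}=\Delta_n(x,g^+)-\Delta_n(x,g^-).$$
For $a\ne b$ we have $x_s(a)=p_{s,c}(a)$ and $g_s^+(a)\le1-p_{s,c}(a)$. For $a=b$ we have $x_s(b)=1-p_{s,c}(b)$ and $g_s^+(b)\le p_{s,c}(b)$. In both cases $x_s(a)g_s^+(a)\le\sigma_{s,c}(a)$, so $Q_n(x,g^+)\le Q_n^c$.

Apply the upper bound of Lemma 7 to $g^+$ and the lower bound to $g^-$. Since $Q_n(x,g^-)\ge0$,
$$\mathbf{Bias}_{c,b}\le4Q_n^c+\frac{1+2X_n^{c,b}}\eta.$$
Take the maximum over $b$ using (D3), and integrate over $c$ using (D2). Then (3) gives
$$R_n\le\rho n+4\bar Q_n+\frac54\eta B^2n+\frac{1+3\ln K+3X_n}\eta.\tag{12}$$

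**Monitor.** For $s<\tau$, the variable $F_s=\sum_a\sigma_{s,c_s}(a)(1-Z_s(a))$ lies in $[1-B,1]$. Since $c_s$ is independent of $\mathcal F_{s-1}$,
$$\sum_{s\le n}\mathbb E_{s-1}F_s=\int\Delta_n(\sigma_{\cdot,c},1)\,d\nu(c).$$
The weights $\sigma_{\cdot,c}$ are stable and sum to at most 1. Lemma 7, (D2) and (D4) therefore give
$$\frac{\bar Q_n}8+\frac78\eta B^2n-\frac{2X_n}\eta\ \le\ S_n\ \le\ 4\bar Q_n+\frac98\eta B^2n+\frac{1+2Y_n}\eta.\tag{13}$$
Multiplying the left inequality by 32 and inserting it in (12) proves (10).

By concavity, $\int\sigma_{t,c}(a)\,d\nu\le\bar p_t(a)(1-\bar p_t(a))$. If $\gamma\ge1/T$, it follows that
$$\bar Q_n\le\gamma\sum_{t\le n}\Lambda_t=32B\eta\sum_{t\le n}\Lambda_t.$$
The right inequality of (13) now proves (11). $\square$

## F Assembly of the Main Theorem

*Proof of Theorem 2.* Let $\eta_j=2^{-j}/(128B)$ be the learning rate of phase $j$, and let $n_j$ be its length. Let $X_j^*$ and $Y_j^*$ be the suprema over $n<\tau$ of the positive parts of the processes in Lemma 8 for that phase. Set them to zero if the phase never starts. By (D1), given the history at the start of the phase, each exceeds $x\ge0$ with probability at most $e^{-x}$.

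**One phase.** Suppose no overflow occurs. Each round increases $\eta S_n$ by at most $\eta+\eta^2B^2\le\gamma$. Since $\iota\ge1$, we have $\eta S_n\le5\iota$ throughout the phase. By (10), the regret of phase $j$ is at most
$$\rho n_j+\frac{164\iota+67X_j^*}{\eta_j}.\tag{14}$$
A minimum of sums is at least the sum of the minima, so $R_T$ is at most the sum of the phase regrets.

Suppose phase $j$ triggers a restart. Then $4\iota<\gamma T$, so $\gamma\ge1/T$ and (11) applies. If also $Y_j^*\le\iota$, then $4\iota<128\eta_j^2W+3\iota$. Equivalently,
$$1/\eta_j<\Gamma:=\sqrt{128W/\iota}.$$
Let $j^*$ be the least $j\ge0$ with $1/\eta_j\ge\Gamma$. Then a phase $j\ge j^*$ can trigger a restart only if $Y_j^*>\iota$. Moreover, $1/\eta_{j^*}\le128B+2\Gamma$.

Recall that $W\ge B^2T$. If $\iota>T$, the theorem follows from $R_T\le T\le\sqrt{\iota W}$. Otherwise $B\iota\le\sqrt{\iota W}$, and so
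$$\iota/\eta_{j^*}\le C\sqrt{\iota W}.\tag{15}$$

**High probability.** Let $\mathcal E$ be the event that no overflow occurs, $Y_{j^*}^*\le\iota$, and $X_j^*\le\iota+j^*-j$ for all $j\le j^*$. On $\mathcal E$, no phase after $j^*$ starts. By (14) and (15),
$$R_T\le\rho T+\frac1{\eta_{j^*}}\sum_{i\ge0}2^{-i}(231\iota+67i)\le\rho T+C\sqrt{\iota W}.$$

For hidden graphs, $W$ and $j^*$ are deterministic and overflow is impossible. Hence
$$\Pr(\mathcal E^c)\le e^{-\iota}\Big(1+\sum_{i\ge0}e^{-i}\Big)\le3e^{-\iota}\le\delta.$$

For revealed graphs, $j^*$ is random. However, $\mathcal E$ holds whenever no overflow occurs and $X_j^*,Y_j^*\le\iota$ in each of the at most $T$ phases. By Lemma 6 and (D1),
$$\Pr(\mathcal E^c)\le KT^2e^{-15\iota}+2Te^{-\iota}\le\delta.$$

**Expectation for hidden graphs.** Given the history at the start of phase $j$, the mean of $X_j^*$ is at most 1. Each phase $j\ge j^*$ triggers a restart with conditional probability at most $e^{-\iota}\le1/4$. Phase $j^*+i$ therefore starts with probability at most $4^{-i}$. By (14) and (15),
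$$\mathbb ER_T\le\rho T+\frac{231\iota}{\eta_{j^*}}\Big(\sum_{i\ge0}2^{-i}+\sum_{i\ge1}2^i4^{-i}\Big)\le\rho T+C\sqrt{\iota W}.\qquad\square$$

*Proof of Theorem 1.* For revealed graphs, Lemma 4 gives $\Lambda_t\le2+2\alpha(G_t)\ln(1+T)$. Since $B=80\iota$ and $\ln(1+T)\le\iota$, we obtain $W\le C\iota^2\sum_t\alpha(G_t)$.

For hidden graphs, $\sum_bp(b)P_t(b,a)=\mathbb E\,p(N_1(a))$ for each fixed $p$. Convexity of $x\mapsto1/(x+1/T)$ and Lemma 4 give $\Lambda_t\le2+2\alpha\ln(1+T)$, and $\Lambda_t\le1+\alpha$ in the undirected case. Since $B=1$, we obtain $W\le C\alpha T\ln(eT)$ and $W\le3\alpha T$, respectively.

Theorem 2 with $\rho=0$ gives all the claims. $\square$

*Proof of Corollary 3.* If $\rho=1/2$, the claim follows from $R_T\le T\le2(dB\iota)^{1/3}T^{2/3}$.

Otherwise fix a graph and a distribution $p$, and put $m=(1-\rho)p+\rho\mu$. Every arm has $m(N(a))\ge p(N(a))/2$. Every arm that is not strongly observable has $m(N(a))\ge\rho/d$. The bounds on $\Lambda_t$ in the preceding proof therefore remain valid after doubling them and adding $d/\rho$. For hidden graphs this uses the same convexity step.

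Theorem 2 then gives the bounds of Theorem 1 with the additional term
$$\rho T+C\sqrt{\iota BTd/\rho}=O\big((dB\iota)^{1/3}T^{2/3}\big).\qquad\square$$
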